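# HOW MANY TERMS DOES A BANDWIDTH SELECTOR NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fourier series based bandwidth selectors use the data only through a few sample averages. We ask how many averages, of arbitrary functions recorded with $O(\log n)$ digits, are needed to minimize asymptotically the mean integrated square error of a kernel density estimator. The kernel is a symmetric density with finite variance and quadratically decaying Fourier transform. If the functions may be drawn at random, $C\log n\log\log n$ averages suffice for every square integrable density, and $o(\log n\log\log n)$ do not, even for densities of Hölder smoothness $\nu<2$. With $m$ averages, where $m/\log n\to\infty$, the smallest risk inflation that can be guaranteed has exact order $\max(1,\log n\log\log n/m)^{4/5}$. If the functions are not random and $3/2\le\nu<2$, the critical number of averages is $n^{1/(2\nu+1)+o(1)}$, and the Fourier coefficients attain this exponent.

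**Keywords:** Kernel density estimation, bandwidth selection, reference distribution methods, linear sketches, lower bounds.

**AMS Subject Classification (2020):** 62G07, 62G20, 62B10.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a square integrable density $f$ on $\mathbb R$, and consider the kernel estimator

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$

Throughout, $K$ is a symmetric probability density with finite variance whose Fourier transform satisfies $\kappa(t)=O(t^{-2})$ at infinity. The normal, Epanechnikov and biweight kernels are examples. Writing $\mathrm{MISE}(f;n,h)=\mathrm E\|f_n-f\|_2^2$, we measure the quality of a bandwidth by

$$\mathcal R_n(f;h)=\frac{\mathrm{MISE}(f;n,h)}{\inf_{h'>0}\mathrm{MISE}(f;n,h')}.$$

A data-dependent bandwidth $\hat h$ is *asymptotically optimal at $f$* if $\mathcal R_n(f;\hat h)\to1$ in probability.

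Bandwidth selectors differ greatly in how much of the sample they use. The normal reference rule needs two sample averages. Least squares cross-validation uses all pairwise differences, and Stone [11] proved that it is optimal, in terms of integrated square error, at every bounded density. Tenreiro [12] introduced an intermediate class of selectors that use the first $N$ pairs of empirical Fourier coefficients (see [13] for circular data). He proved their consistency under periodic smoothness conditions of order larger than $5/2$, and in his simulations ten pairs were enough to compete with cross-validation. Related selectors, which truncate the empirical characteristic function, are studied by Chiu [3, 4] and Thornton [14].

This suggests a question that, as far as we know, has not been considered. If the functions to be averaged can be chosen freely, how many are needed for optimality at *every* density? We show that the answer is a power of $n$ for fixed functions, and is of exact order $\log n\log\log n$ for random ones. We also find the price of using fewer.

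Vectors of sample averages are known as linear sketches. They have been used to fit models (Gribonval *et al.* [8]) and to evaluate kernel estimators with a given bandwidth (Coleman and Shrivastava [5]). Our selector combines Chiu's frequency domain criterion with the estimation of norms by random projections, due to Alon *et al.* [1] (see also Indyk [9]).

The lower bounds are the main contribution. Gribelyuk *et al.* [7] obtain sharp lower bounds for finite precision sketches from discrete Gaussian inputs with large variance in every direction. An empirical measure on the line is not such an input. We argue instead through the entropy increments of a random walk (Kaimanovich and Vershik [10]), a comparison of Fisher and mutual information in the spirit of Barnes and Özgür [2], and the projection argument of Dembo *et al.* [6].

Section 2 defines the class of selectors. The new selector is presented in Section 3 and the lower bounds in Section 4. Section 5 contains some conclusions, and the proofs are collected in Section 6.

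## 2. Selectors based on sample averages

A *selector with $m=m_n\ge1$ terms* is a measurable bandwidth of the form

$$\hat h=\Phi_n(\omega,S_n),\qquad S_k=\sum_{i=1}^kg(X_i),\qquad g=g_{n,\omega}:\mathbb R\to\mathbb Z^m,$$

where the coordinates of $g$ are bounded in absolute value by $n^\alpha$ for some constant $\alpha$. The random element $\omega$ is independent of the sample, and its law does not depend on $f$. The terms are *fixed* if $g$ does not depend on $\omega$. No regularity is required of $g$ or $\Phi_n$.

After rescaling, this covers all functions that are bounded by a power of $n$ and rounded to $O(\log n)$ digits. Some limit on precision is essential. If $j(x)\in\mathbb N$ labels the bin containing $x$, the single real number $\sum_i(n+1)^{-j(X_i)}$ determines an arbitrarily fine histogram.

Any selector computed from $m$ prescribed bin counts has $m$ fixed terms. Up to rounding, the Fourier series reference bandwidth of [12] has $2N$ fixed terms. On $[0,1]$ it is

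$$\hat h_{1,N}=c_{1,K}(n\hat\psi_N)^{-1/5},\qquad \hat\psi_N=2\sum_{k=1}^N(2\pi k)^4\,\frac{n|\varphi_n(2\pi k)|^2-1}{n-1},$$

where $\varphi_n$ is the empirical characteristic function and $c_{1,K}=(\|K\|_2/\int u^2K(u)du)^{2/5}$.

Suppose that $f$ vanishes outside $[0,1]$ and $f''\in L_2(\mathbb R)$. Since $\mathrm E|\hat\psi_N-\mathrm E\hat\psi_N|=O(N^5n^{-1/2})$, the bandwidth $\hat h_{1,N}$ is asymptotically optimal at $f$ whenever $N\to\infty$ and $N=o(n^{1/10})$. For such densities the number of terms may therefore grow as slowly as we please. We shall see that this fails as soon as slightly less smoothness is assumed.

## 3. A selector with random Fourier terms

Let $\varphi$ be the characteristic function of $f$, and put $w=(1-\kappa)^2$ and $A=\int_0^\infty\kappa^2$. By Plancherel's identity,

$$\pi n\,\mathrm{MISE}(f;n,h)=\frac Ah+b(h)-\int_0^\infty\kappa(ht)^2|\varphi(t)|^2dt,\qquad b(h)=n\int_0^\infty w(ht)|\varphi(t)|^2dt. \tag{1}$$

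The subtracted integral is at most $\pi\|f\|_2^2$.

The function $w$ is continuous and positive on $(0,\infty)$. It is equivalent to a positive multiple of $t^4$ at zero and tends to $1$ at infinity. Hence $w(t)\asymp\min(1,t^4)$, and $w(xt)/w(t)\to1$ uniformly in $t>0$ as $x\to1$. We fix $C_0\ge1$ such that, for $t>0$ and $x\ge1$,

$$C_0^{-1}w(t)\le w(xt)\le C_0x^4w(t),\qquad |1-w(t)|\le \frac{C_0}{1+t^2}. \tag{2}$$

To approximate $b(h)$ it is thus enough to know the integrals of $|\varphi|^2$ over geometrically growing blocks of frequencies. Assume that $m_n/\log n\to\infty$, and for large $n$ set

$$p=\lceil\log_2n\rceil,\qquad q=\Big\lfloor\sqrt{\min(m_n,\log^2n)/(3p)}\Big\rfloor,$$

so that $q\to\infty$. For $-pq\le j<2pq$ let $t_j=2^{j/q}$, $I_j=[t_j,t_{j+1})$ and $\ell_j=t_{j+1}-t_j$. Given independent Brownian motions $W_r,W_r'$, $1\le r\le q$, define

$$g_{jr}(x)=\int_{I_j}\cos(tx)\,dW_r(t)+\int_{I_j}\sin(tx)\,dW'_r(t),\qquad Y_j=\frac1{qn}\sum_{r=1}^q\Big(\sum_{i=1}^ng_{jr}(X_i)\Big)^2.$$

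In computing $Y_j$, each $g_{jr}$ is truncated at $\pm n^2$ and rounded to a multiple of $n^{-3}$.

Our selector $\hat h$ is the smallest minimizer over $[1/n,1]$ of

$$\widehat C(h)=\frac{\lambda A}{h}-\sum_j(Y_j-\ell_j)\big(1-w(ht_j)\big), \tag{3}$$

where

$$\lambda=\max\Big(1,\frac{32\log\log n}{\varepsilon_0^2q^2}\Big),\qquad\varepsilon_0=\min\Big(1,\frac A{8\pi C_0}\Big).$$

It has $3pq^2\le m_n$ terms, with $\alpha=5$. Its performance is governed by

$$\Lambda_n=\max\Big(1,\frac{\log n\,\log\log n}{m_n}\Big).$$

**Theorem 1.** *Assume that $m_n/\log n\to\infty$. There is a constant $C$, depending only on $K$, such that the following holds for every square integrable density $f$.*

(i) *If $m_n\ge C\log n\log\log n$ for large $n$, then $\hat h$ is asymptotically optimal at $f$.*

(ii) *In all cases, $\mathrm P\big(\mathcal R_n(f;\hat h)\le C\Lambda_n^{4/5}\big)\to1$.*

The density need not be bounded, continuous or compactly supported.

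## 4. The minimal number of terms

For $3/2\le\nu<2$, let $\mathcal H(\nu)$ be the set of densities that vanish outside $[0,1]$, are differentiable on $\mathbb R$, and satisfy

$$\|f\|_{(\nu)}:=\|f\|_\infty+\|f'\|_\infty+\sup_{x\ne y}\frac{|f'(x)-f'(y)|}{|x-y|^{\nu-1}}<\infty.$$

The orders in both parts of Theorem 1 are sharp, even on this class.

**Theorem 2.** *Let $3/2\le\nu<2$ and $0<\varepsilon<1$. There is $c=c(K,\alpha,\nu,\varepsilon)>0$ such that, for every selector $\hat h$ with $m_n$ terms, some $f\in\mathcal H(\nu)$ satisfies*

$$\limsup_{n\to\infty}\mathrm P\big(\mathcal R_n(f;\hat h)>c\Lambda_n^{4/5}\big)\ge1-\varepsilon.$$

*In particular, if $m_n=o(\log n\log\log n)$, then $\mathcal R_n(f;\hat h)$ is not bounded in probability for some $f\in\mathcal H(\nu)$.*

The unfavourable density does not depend on $n$. The next result shows that randomization cannot be dispensed with, and that among fixed terms the Fourier coefficients achieve the best exponent.

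**Theorem 3.** *Let $3/2\le\nu<2$.*

(i) *If $\beta>1/(2\nu+1)$, there is a selector with $O(n^\beta)$ fixed terms, namely rounded empirical Fourier coefficients on $[-1,2]$, that is asymptotically optimal at every $f\in\mathcal H(\nu)$.*

(ii) *If $\beta<1/(2\nu+1)$, then for every selector $\hat h$ with $O(n^\beta)$ fixed terms there is $f\in\mathcal H(\nu)$ such that $\mathcal R_n(f;\hat h)\to\infty$ in probability along a subsequence.*

The consistency theorem of [12] allows $o(n^{1/5})$ Fourier terms. By part (ii), no use of that many fixed terms gives optimality throughout $\mathcal H(\nu)$, however close $\nu$ is to $2$.

## 5. Conclusions

A bandwidth selector can be optimal at every square integrable density while retaining only $O(\log n\log\log n)$ sample averages. These can be accumulated in one pass and added across subsamples. The order has a simple interpretation: an important feature of $f$ may lie in any of about $\log n$ octaves of frequency, and about $\log\log n$ random terms per octave are needed to distinguish it from the largest noise fluctuation.

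We have counted only the averages, and not the cost of storing or evaluating $g$. The results are asymptotic and the constants have not been optimized, so no finite sample recommendation is made. We do not claim that Theorem 2 is sharp when $m_n=O(\log n)$, and the exponent for fixed terms remains open when $\nu<3/2$.

## 6. Proofs

Inequalities are asserted for sufficiently large $n$, and $c,C$ denote positive constants that may change from line to line.

### 6.1. Proof of Theorem 1

Put $s_j=n\int_{I_j}|\varphi|^2$ and $P_j=n\int_{I_j}|\varphi_n|^2$.

**Lemma 1.** *We have $Y_j=(s_j+\ell_j)(1+\delta_j)\chi_j+\rho_j$, where the $q\chi_j$ are independent chi-square variables with $q$ degrees of freedom, $\delta_j\ge-1$, $\max_j|\delta_j|=o_p(1)$ and $\sum_j|\rho_j|=o_p(n^{1/5})$.*

*Proof.* There are $O(\log^2n)$ blocks. Each $g_{jr}(X_i)$ is centred normal with variance $\ell_j\le4n^2$, so with probability tending to one no truncation occurs. Rounding then changes each $Y_j$ by $O(1)$, which we absorb in $\rho_j$.

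Without these modifications, the variables $n^{-1/2}\sum_ig_{jr}(X_i)$ are, given the sample, independent and $N(0,P_j)$. Thus $Y_j=P_j\chi_j$, with the $\chi_j$ independent of the sample.

Let $L_j(x)=\int_{I_j}\cos(tx)dt$. Then

$$P_j=\ell_j+\frac1n\sum_{i\ne i'}L_j(X_i-X_{i'}),\qquad \mathrm EP_j=\ell_j+(1-1/n)s_j.$$

We have $\|L_j\|_2^2=\pi\ell_j$, $\|L_j*f\|_2^2=\pi s_j/n$ and $\|L_j*f\|_\infty^2\le\ell_js_j/n$. The density of $X_1-X_2$ is at most $\|f\|_2^2$. The variance formula for U-statistics gives

$$\mathrm{Var}\,P_j\le4n\int(L_j*f)^2f+2\mathrm EL_j(X_1-X_2)^2\le4\sqrt{\pi\ell_j}\,\|f\|_2s_j+2\pi\ell_j\|f\|_2^2.$$

If $t_j\ge n^{1/10}$, then $\ell_j\ge n^{1/11}$. For these blocks take $\delta_j=P_j/(s_j+\ell_j)-1$. Uniformly in $j$ we have $\mathrm E\delta_j^2=O(n^{-1/22})$, so the maximum of these $|\delta_j|$ is $o_p(1)$.

For the other blocks put $z_j=n\int_{I_j}|\varphi_n-\varphi|^2$. Then $\mathrm Ez_j\le\ell_j$ and

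$$|P_j-s_j|\le2\sqrt{s_jz_j}+z_j\le s_j/\log n+(1+\log n)z_j.$$

We may therefore take $|\delta_j|\le1/\log n$, with a remainder at most $(2\ell_j+(1+\log n)z_j)\chi_j$ in absolute value. The sum of these bounds has expectation $O(n^{1/10}\log n)$. □

Write $\xi_j=(1+\delta_j)\chi_j\ge0$. Since $\mathrm E|\chi_j-1|\le\sqrt{2/q}$, any deterministic nonnegative weights $a_j=a_{j,n}$ satisfy

$$\sum_ja_j|\xi_j-1|=o_p\Big(\sum_ja_j\Big). \tag{4}$$

Let $R(h)=\lambda A/h+b(h)$. For some $c_f>0$ we have $b(h)\ge c_fn\min(1,h^4)$, while $R(n^{-1/2})=o(n)$ by dominated convergence. Hence $R$ attains its minimum $R_*$ at some $h_*<1$, with $R_*\ge cn^{1/5}$ and $R_*=o(n)$. Put $h_-=\lambda A/(4R_*)$, and use the continuity of $b$ to choose $h_+\in(h_*,1)$ with $b(h_+)=2C_0R_*$. Then $1/n\le h_-<h_*<h_+<1$.

Let $s_\infty$ be the integral of $n|\varphi|^2$ to the right of the last block, and define

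$$\tilde b(h)=\sum_js_jw(ht_j)+s_\infty,\qquad\hat b(h)=\sum_js_j\xi_jw(ht_j)+s_\infty,$$

$$D(h)=\sum_j\ell_j(\xi_j-1)(1-w(ht_j)).$$

Uniformly on $[1/n,1]$ we have $\tilde b(h)/b(h)\to1$. Indeed, $w(ht)/w(ht_j)\to1$ uniformly for $t\in I_j$, and $w(ht)\to1$ uniformly to the right of the last block. The frequencies to the left of the first block contribute $O(h^4n^{-4})=o(b(h))$.

By Lemma 1, the criterion (3) equals

$$\widetilde C(h)=\lambda A/h+\hat b(h)-D(h)$$

up to a term free of $h$ and a uniform error $o_p(R_*)$.

Group the blocks into the $3p$ octaves $[2^a,2^{a+1})$, and let $\Delta_a$ be the mean of $|\xi_j-1|$ over the $q$ blocks of octave $a$. These blocks have $\ell_j\le2^{a+1}/q$. By (2) and comparison with an integral,

$$|D(h)|\le\sum_a\frac{C_02^{a+1}}{1+h^24^a}\Delta_a,\qquad\sum_a\frac{C_02^{a+1}}{1+h^24^a}\le\frac{2\pi C_0}h. \tag{5}$$

The first bound decreases in $h$, so (4) gives $\sup_{h\ge h_-}|D(h)|=o_p(R_*)$. We now consider three ranges.

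*The range $h_-\le h\le h_+$.* By (2) and (4), $b(h)=O(R_*)$ and

$$|\hat b(h)-\tilde b(h)|\le C_0\sum_js_jw(h_+t_j)|\xi_j-1|=o_p(R_*).$$

Thus $\widetilde C(h)=R(h)+o_p(R_*)$ uniformly.

*The range $h>h_+$.* By (2), $\hat b(h)\ge\hat b(h_+)/C_0$. Hence $\widetilde C(h)\ge(2-o_p(1))R_*$ uniformly.

*The range $h<h_-$.* For $0\le x\le1/4$, the chi-square moment generating function gives $\mathrm E\exp(xq|\chi_j-1|)\le2\exp(2x^2q)$. Take $x=\varepsilon_0/4$. The probability that the mean of $|\chi_j-1|$ exceeds $\varepsilon_0\lambda$ in some octave is at most

$$3p\,2^q\exp(-\varepsilon_0^2q^2\lambda/8)\le3p\exp(-\varepsilon_0^2q^2\lambda/16)\le3p/\log^2n\to0.$$

So $\max_a\Delta_a\le2\varepsilon_0\lambda$ with probability tending to one. On this event (5) gives $|D(h)|\le\lambda A/(2h)$, and $\widetilde C(h)\ge\lambda A/(2h_-)=2R_*$ throughout the range.

It follows that $R(\hat h)\le(1+o_p(1))R_*$. By (1), $\pi n\,\mathrm{MISE}(f;n,\hat h)\le R(\hat h)$, and

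$$R_1:=\inf_h\{A/h+b(h)\}\sim\pi n\inf_h\mathrm{MISE}(f;n,h).$$

Under the hypothesis of (i), with $C$ large enough, we have $\lambda=1$ and $R_*=R_1$. In general, (2) gives $R(\lambda^{1/5}h)\le C_0\lambda^{4/5}\{A/h+b(h)\}$, so that $R_*\le C_0\lambda^{4/5}R_1$. Since $\lambda\le C\Lambda_n$ with $C$ depending only on $K$, part (ii) follows. □

### 6.2. Three lemmas for the lower bounds

Fix $g$, and let the $X_i$ have any common law. For $k\le n$ the sum $S_k$ takes at most $e^B$ values, where $B=m\log(2n^{\alpha+1}+1)$. Write $\mathrm H$ for entropy and $\iota_k$ for the mutual information between $X_1$ and $S_k$.

Given $X_1$, the sum $S_k$ is a translate of a copy of $S_{k-1}$, so $\iota_k=\mathrm H(S_k)-\mathrm H(S_{k-1})$. Independence of the $X_i$ also gives $k\iota_k\le\mathrm H(S_k)$. Therefore

$$\sum_{k\le n}\iota_k\le B,\qquad k\iota_k\le B. \tag{6}$$

For a vector function $\zeta$ put $Z_k(\zeta)=k^{-1/2}\sum_{i\le k}\zeta(X_i)$.

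**Lemma 2.** *Let $d,k\le n$, with $n$ larger than an absolute constant. Suppose that $\zeta(X_1)\in\mathbb R^d$ has mean zero, has covariance at most the identity, and satisfies $|\zeta(X_1)|^2\le k/\log^2n$. Then*

$$\mathrm E\big|\mathrm E[Z_k(\zeta)\mid S_k]\big|^2\le1+8k\iota_k.$$

*Proof.* We use the matrix Chernoff inequality (Tropp [15], Theorem 1.1) in the following form. If $M_i$ are independent positive semidefinite $d\times d$ matrices with $\|M_i\|\le\Gamma$ and $\|\sum\mathrm EM_i\|\le k$, then $\mathrm P(\|\sum M_i\|\ge2k)\le d(e/4)^{k/\Gamma}$. Hence $\widehat\Sigma=k^{-1}\sum_{i\le k}\zeta(X_i)\zeta(X_i)^\top$ has norm at most $2$, except with probability at most $n(e/4)^{\log^2n}$.

Put $U=U(S_k)=\mathrm E[Z_k(\zeta)\mid S_k]$, $V=\mathrm E|U|^2$ and $F(x,y)=\zeta(x)^\top U(y)$. Let $P$ be the law of $(X_1,S_k)$ and $Q$ the product of its marginals. Then $\mathrm E_QF=0$ and $\mathrm E_QF^2\le V$. By exchangeability, $\mathrm E_PF=V/\sqrt k$ and

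$$\mathrm E_PF^2=\mathrm E\,U^\top\widehat\Sigma U\le2V+n^4(e/4)^{\log^2n}\le2V+1,$$

where we used $|U|^2\le n^2$ and $\|\widehat\Sigma\|\le n$. The squared Hellinger distance is at most the Kullback–Leibler divergence, so the Cauchy–Schwarz inequality gives

$$V^2/k\le2(\mathrm E_PF^2+\mathrm E_QF^2)\int(\sqrt{dP}-\sqrt{dQ})^2\le2(3V+1)\iota_k.$$

If $V\ge1$, this yields $V\le8k\iota_k$. □

Call $f_0$ a *base density* if it is infinitely differentiable on $\mathbb R$, vanishes outside $[0,1]$, and exceeds $1/2$ on $[1/8,7/8]$. Fix a smooth function $0\le\varrho\le1$ that is symmetric about $1/2$, supported in $[1/8,7/8]$, and equal to $1$ on $[1/4,3/4]$. For $l\ge1$ and finitely supported $\theta$, put

$$e_l(x)=\varrho(x)\sin(4\pi lx),\qquad\eta_l=e_l/f_0,\qquad f_\theta=f_0+\sum_l\theta_le_l,$$

with $\eta_l=0$ off the support of $\varrho$. By symmetry $\int e_l=0$. Since the sines have period $1/2$,

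$$|\theta|^2/4\le\|f_\theta-f_0\|_2^2\le|\theta|^2/2. \tag{7}$$

Under $f_0$, any finite vector of the $\eta_l(X_1)$ thus has mean zero and covariance at most the identity. Also $|\eta_l|\le2$.

Fix $1/5<\beta_1<\beta_2<1/(2\nu+1)$, so that $\beta_2<1/4$. Let $\mathcal N$ be the set of powers of two in $[n^{\beta_1},n^{\beta_2}]$; it has $|\mathcal N|\asymp\log n$ elements. For $1\le\sigma\le\log^2n$ and $N\in\mathcal N$ define

$$\Theta_N=\{(\theta_l)_{N<l\le2N}:|\theta|^2=\sigma N/n\},\qquad J_N=\big(1/(\sigma N),\,1/N\big).$$

Each $h$ belongs to at most $1+\log_2\sigma$ of the intervals $J_N$. Uniformly in $N$ and $\theta\in\Theta_N$, we have $\|f_\theta-f_0\|_\infty\le\sqrt N|\theta|\to0$. Hence $f_\theta$ is a base density and $f_\theta\ge f_0/2$.

**Lemma 3.** (a) *There is $c_0\in(0,1)$, depending only on $K$ and $\varrho$, such that for large $n$ we have $\mathcal R_n(f_\theta;h)>c_0\sigma^{4/5}$ whenever $N\in\mathcal N$, $\theta\in\Theta_N$ and $h\notin J_N$.*

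(b) *Let $v_1,\dots,v_d\in\mathbb R^N$ be orthonormal, with $d\ge N/2$, and let $\theta=(\sigma N/(nd))^{1/2}\sum_i\pm v_i\in\Theta_N$ have independent uniform signs. Then $\|f_\theta-f_0\|_{(\nu)}\to0$ in probability, uniformly in $N\in\mathcal N$ and in the $v_i$.*

*Proof.* (a) Since $N^5/n\to\infty$, for large $n$ we have $\|f_\theta''\|_2^2\le C\sigma N^5/n$, with $C$ independent of $f_0$. Use $w(t)\le Ct^4$ and take $h=\sigma^{-1/5}/N$ in (1). This gives

$$n\inf_h\mathrm{MISE}(f_\theta;n,h)\le C\sigma^{1/5}N.$$

If $h\le1/(\sigma N)$, then $A/h\ge A\sigma N$. If $h\ge1/N$, then $b(h)\ge cn\int_N^\infty|\varphi_\theta|^2$, where $\varphi_\theta$ is the characteristic function of $f_\theta$.

For $l>N$, the Fourier transform of $e_l$ is $O(N^{-2})$ on $[0,N]$, because $\varrho$ is smooth. Thus $\int_0^N|\varphi_\theta-\varphi_0|^2=o(|\theta|^2)$. Also $\int_N^\infty|\varphi_0|^2=O(N^{-4})=o(|\theta|^2)$. By (7) and Plancherel's identity, $b(h)\ge c\sigma N$ for $h\ge1/N$. In both cases (1) gives $n\,\mathrm{MISE}(f_\theta;n,h)\ge c\sigma N$.

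(b) At each $x$, the polynomial $T(x)=\sum\theta_l\sin(4\pi lx)$ is a Rademacher sum with variance at most $2|\theta|^2$. By Bernstein's inequality for trigonometric polynomials, $\|T\|_\infty$ is at most twice the maximum of $|T|$ on a grid of $O(N)$ points. Hoeffding's inequality then gives $\|T\|_\infty\le|\theta|\log n$, except with probability $O(Ne^{-(\log n)^2/16})$.

On this event, Bernstein's inequality gives $\|(\varrho T)^{(j)}\|_\infty\le CN^j|\theta|\log n$ for $j=0,1,2$. By interpolation,

$$\|\varrho T\|_{(\nu)}\le CN^{\nu+1/2}n^{-1/2}\log^2n\to0.\qquad\square$$

The next lemma produces a single density from perturbations that depend on $n$.

**Lemma 4.** *Given a selector and numbers $x_n$, put $\pi_n(f)=\mathrm P_f(\mathcal R_n(f;\hat h)>x_n)$. Suppose that for every base density $f_0$ there are base densities $f^{[n]}$ with $\|f^{[n]}-f_0\|_{(\nu)}\to0$ and $\liminf\pi_n(f^{[n]})\ge y$. Then $\limsup\pi_n(f)\ge y$ for some $f\in\mathcal H(\nu)$.*

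*Proof.* The space $\mathcal H(\nu)$ is complete for $\|\cdot\|_{(\nu)}$. For fixed $n$, formula (1) shows that $\mathrm{MISE}(f;n,h)$ is continuous in $f$, uniformly in $h$, and has a positive infimum over $h$. So $\mathcal R_n(f;h)$ is continuous in $f$, and Fatou's lemma shows that $\pi_n$ is lower semicontinuous.

By the hypothesis, every ball centred at a base density contains, for each $i$, a closed ball centred at a base density, of positive radius at most $1/i$, on which $\pi_{n_i}>y-1/i$ for some $n_i\ge i$. Choose such balls successively, each inside the previous one, and let $f$ be their common point. □

### 6.3. Proof of Theorem 2

Let $\sigma=c_1\Lambda_n$, where $c_1\in(0,1)$ will be chosen below, and fix a base density $f_0$. We verify the hypothesis of Lemma 4 with $x_n=c_0\sigma^{4/5}$ and $y=1-\varepsilon$. When $\sigma<1$ we can take $f^{[n]}=f_0$, because $\mathcal R_n\ge1$. Otherwise $1\le\sigma\le\log^2n$ and $\sigma m=c_1\log n\log\log n$.

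Fix $\omega$ and take expectations under $f_0$. By the first inequality in (6), there is an integer $k\in[n^{1/3},n^{2/5}]$ with $k\iota_k\le16B/\log n$. Apply Lemma 2 to $\eta=(\eta_l)_{l\le2n^{1/4}}$. The vector $U=\mathrm E[Z_k(\eta)\mid S_k]$ satisfies

$$\sum_l\mathrm EU_l^2\le Cm, \tag{8}$$

where $C$ depends only on $\alpha$.

For $\theta\in\Theta_N$, the likelihood ratio of $k$ observations is

$$\prod_{i\le k}\big(1+\theta^\top\eta(X_i)\big)=1+\sqrt k\,\theta^\top Z_k(\eta)+\Xi.$$

The terms in the expansion of the product are orthogonal, and $k|\theta|^2\le1$. Hence $\mathrm E\,\Xi^2\le e^{k|\theta|^2}-1-k|\theta|^2\le k^2|\theta|^4$. Conditioning on $S_k$, we see that the chi-square divergence of its law under $f_\theta$ from its law under $f_0$ is at most

$$2k\mathrm E(\theta^\top U)^2+2k^2|\theta|^4.$$

Now $S_n$ is a function of $\lfloor n/k\rfloor$ independent copies of $S_k$ and fewer than $k$ further observations. The Kullback–Leibler divergence between the corresponding laws of $S_n$ is therefore at most

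$$2n\mathrm E(\theta^\top U)^2+2nk|\theta|^4+k|\theta|^2=2n\mathrm E(\theta^\top U)^2+O(n^{-1/10}\log^4n). \tag{9}$$

Independently of $\omega$, draw $N$ uniformly from $\mathcal N$, and then take $\theta_l=\pm\sqrt{\sigma/n}$ for $N<l\le2N$, with independent uniform signs. The index sets for different $N$ are disjoint. By (8), the average of (9) is at most

$$\frac{2\sigma}{|\mathcal N|}\sum_l\mathrm EU_l^2+o(1)\le C_1c_1\log\log n+o(1),$$

uniformly in $\omega$. Here $C_1$ depends only on $\alpha$ and on $\beta_1,\beta_2$, which we choose as functions of $\nu$.

Let $\mathbb P$ and $\mathbb Q$ be the laws of $(N,\theta,\omega,S_n)$ when the sample comes from $f_\theta$ and from $f_0$, respectively. The last display bounds $\mathrm{KL}(\mathbb P\|\mathbb Q)$. Under $\mathbb Q$ the bandwidth is independent of $N$, so the event $G=\{\hat h\in J_N\}$ satisfies

$$\mathbb Q(G)\le(1+\log_2\sigma)/|\mathcal N|=(\log n)^{-1+o(1)}.$$

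Fano's inequality, in the form $\mathbb P(G)\log(1/\mathbb Q(G))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$, gives $\mathbb P(G)\le C_1c_1+o(1)$.

Choose $c_1\le\varepsilon/C_1$. By Lemma 3(b), there are values of $(N,\theta)$ for which both $\|f_\theta-f_0\|_{(\nu)}\to0$ and $\mathrm P_{f_\theta}(\hat h\in J_N)\le\varepsilon+o(1)$. Lemmas 3(a) and 4 complete the proof, with $c=c_0c_1^{4/5}$. □

### 6.4. Proof of Theorem 3

*Part (i).* We may assume $\beta<1$. Put $M=\lfloor n^\beta\rfloor$, and let $\varrho_1$ be smooth, equal to $1$ on $[0,1]$, and compactly supported in $(-1,2)$. For every $a>0$, the $k$th Fourier coefficient of $\varrho_1(x)e^{itx}$ on $[-1,2]$ is $O((1+|t-2\pi k/3|)^{-a})$.

Consequently, the first $M$ pairs of empirical Fourier coefficients, with the basis functions rounded to multiples of $n^{-4}$, determine $\varphi_n$ on $[0,M]$ with uniform error $O(n^{-3})$. Take $q=\lfloor\sqrt{\log n}\rfloor$ and keep only the blocks contained in $[0,M]$. For these blocks we obtain statistics $Y_j=P_j+O(1)$.

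Minimize (3), with $\lambda=1$, over $[n^{-\beta'},1]$, where $1/(2\nu+1)<\beta'<\beta$. The proof of Theorem 1 applies with $\chi_j=1$, provided that $\tilde b/b\to1$ uniformly on this interval and that $h_-\ge n^{-\beta'}$.

The first condition holds because $Mn^{-\beta'}\to\infty$. For the second, $f\in\mathcal H(\nu)$ satisfies $\|f(\cdot-y)-f+yf'\|_2\le C|y|^\nu$ for all $y$. Minkowski's inequality gives $b(h)=O(nh^{2\nu})$. Hence $R_*=O(n^{1/(2\nu+1)})$ and $h_-=A/(4R_*)\ge n^{-\beta'}$.

*Part (ii).* Choose $\beta_1>\beta$ in Section 6.2, so that $B=o(N)$ uniformly in $N\in\mathcal N$. Fix a base density $f_0$, take expectations under it, and put

$$n'=\lfloor n/4\rfloor,\qquad\eta=(\eta_l)_{N<l\le2N},\qquad U=\mathrm E[Z_{n'}(\eta)\mid S_{n'}],\qquad\tau=\frac1{N\log^2n}.$$

The matrix $\mathrm EUU^\top$ is the Fisher information about $\theta$ contained in $S_{n'}$, divided by $n'$.

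**Lemma 5.** *For large $n$ and all $N\in\mathcal N$, at least $N/2$ eigenvalues of $\mathrm EUU^\top$ are at most $\tau$.*

*Proof.* Otherwise there are $r=N/2$ orthonormal eigenvectors $v_i$ with eigenvalues $\gamma_i>\tau$. We show that a shorter sum $S_k$ would then predict $r$ linear statistics more accurately than (6) allows.

Define vectors in $\mathbb R^r$ by

$$\bar\eta=(v_i^\top\eta)_{i\le r},\qquad F=(\sqrt\tau\,v_i^\top U/\gamma_i)_{i\le r},\qquad u(x)=\sqrt{n'}\,\mathrm E[F\mid X_1=x].$$

Then $\mathrm EF=0$ and $\mathrm E|F|^2\le r$. The linear part of the Hoeffding decomposition of $F$ is $Z_{n'}(u)$. Consequently

$$\mathrm E|u(X_1)|^2\le r,\qquad\mathrm E\,u(X_1)\bar\eta(X_1)^\top=\mathrm E\,FZ_{n'}(\bar\eta)^\top=\sqrt\tau\,\mathrm{Id}. \tag{10}$$

Let $k=\lceil N^3\log^8n\rceil\le n'$. Since $F$ is a function of $S_{n'}$, the vector $\Psi=\sqrt{n'/k}\,\mathrm E[F\mid X_1,\dots,X_k]$ is a function of $S_k$. Its linear part is $Z_k(u)$. Conditioning on $X_1,\dots,X_k$ multiplies the squared norm of the degree $j$ part of $F$ by $\binom kj/\binom{n'}j\le(k/n')^j$. Hence

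$$\mathrm E|Z_k(u)-\Psi(S_k)|^2\le rk/n'. \tag{11}$$

Next we remove the large values of $u$. Put $\Gamma=N\log n/\tau$ and $\mathcal E=\{x:|u(x)|^2>\Gamma\}$, so that $\mathrm P(X_1\in\mathcal E)\le r/\Gamma\to0$. Since $|\bar\eta|\le2\sqrt N$, the sum of the singular values of $\mathrm E[(u\bar\eta^\top1_{\mathcal E})(X_1)]$ is at most

$$2\sqrt N\,r/\sqrt\Gamma=o(r\sqrt\tau).$$

Only $o(r)$ of them can exceed $\sqrt\tau/2$.

Let $P'$ be the law of $X_1$ given $X_1\notin\mathcal E$, and let $\Sigma$ be the cross-covariance matrix of $u$ and $\bar\eta$ under $P'$. Centring is a perturbation of rank one, so (10) shows that $\Sigma$ has at least $d=N/4$ singular values not smaller than $\sqrt\tau/2$.

Under $P'$ the covariance of $\bar\eta$ is at most $2\,\mathrm{Id}$. By the Cauchy–Schwarz inequality, the covariance of $u$ is at least $\Sigma\Sigma^\top/2$, and so it has $d$ eigenvalues not smaller than $\tau/8$. There is therefore a $d\times r$ matrix $W$, with $\|W\|^2\le8/\tau$, such that $\zeta=W(u-\mathrm E_{P'}u)$ has identity covariance under $P'$. Outside $\mathcal E$,

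$$|\zeta|^2\le32\Gamma/\tau=32N^3\log^5n.$$

Condition on which of $X_1,\dots,X_k$ fall in $\mathcal E$, and on their values. The other $k'$ observations are independent with law $P'$, and $k'\ge k/2$ with probability at least $1/2$. Up to additive constants, $S_k$ is the sum of $g$ over these $k'$ observations, and $WZ_k(u)$ is $\sqrt{k'/k}\,Z_{k'}(\zeta)$ computed from them.

When $k'\ge k/2$, Lemma 2 and the second inequality in (6) apply under $P'$. They show that every predictor of $WZ_k(u)$ based on $S_k$ has conditional mean square error at least $(d-1-8B)/2$. Together with (11), this gives

$$\frac{d-1-8B}4\le\frac{8rk}{\tau n'}=O\Big(\frac{N^5\log^{10}n}n\Big)=o(N),$$

because $\beta_2<1/4$. This contradicts $d=N/4$ and $B=o(N)$. □

Take $\sigma=\log n$. By averaging over $\mathcal N$, choose $N$ with

$$\mathrm P_{f_0}(\hat h\in J_N)\le(1+\log_2\sigma)/|\mathcal N|\to0.$$

Lemmas 5 and 3(b) provide $\theta\in\Theta_N$ with $\mathrm E(\theta^\top U)^2\le\tau|\theta|^2$ and $\|f_\theta-f_0\|_{(\nu)}\to0$. Let $\mu_\theta$ be the law of $g(X_1)$ under $f_\theta$. In the norm of $\ell_1(\mathbb Z^m)$,

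$$\big\|(\mu_\theta-\mu_0)*\mu_0^{*(n'-1)}\big\|_1=\mathrm E\big|\mathrm E[\theta^\top\eta(X_1)\mid S_{n'}]\big|=\frac{\mathrm E|\theta^\top U|}{\sqrt{n'}}\le|\theta|\sqrt{\tau/n'}.$$

Write

$$\mu_\theta^{*n}-\mu_0^{*n}=\sum_{i=0}^{n-1}(\mu_\theta-\mu_0)*\mu_\theta^{*i}*\mu_0^{*(n-1-i)}.$$

Since $f_\theta\ge f_0/2$, each of the last $n-1$ factors in a summand is an equal mixture of $\mu_0$ and some probability measure. Expand these mixtures. By the binomial tail bound, the terms with fewer than $n'-1$ factors $\mu_0$ have total mass at most $e^{-cn}$. Convolution with a probability measure does not increase the $\ell_1$ norm, so

$$\|\mu_\theta^{*n}-\mu_0^{*n}\|_1\le n|\theta|\sqrt{\tau/n'}+2ne^{-cn}=O\big((\log n)^{-1/2}\big).$$

Hence $\mathrm P_{f_\theta}(\hat h\in J_N)\to0$. Lemma 3(a) and Lemma 4, with $x_n=c_0(\log n)^{4/5}$ and $y=1$, finish the proof. □
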